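\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{microtype}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\LKF}{L_{\rm KF}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Short Proof that Gradient Descent Recovers the Kalman Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belabbas and Olshevsky proved that gradient descent on the innovations loss converges geometrically to the Kalman gain when the pair $(A,CA)$ is observable. We give a short, self-contained proof of their theorem. The main step is the inequality $A^\T W_oA\preceq\gamma W_o$, where $W_o$ is the observability Gramian of the filter and $\gamma$ is the loss divided by the smallest eigenvalue of the measurement noise covariance. It takes three lines to prove and replaces their asymptotic analysis of large gains. It also yields a convergence rate that involves no optimization over a level set, which answers a question they left open.
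\end{abstract}

\section{Introduction}

The gain of a linear filter can be tuned by descending the mean square size of its innovations. This \emph{innovations loss} is attractive because it can be estimated from measurements alone. It is not convex in general, however, and it sees the estimation error only through the output. One must therefore explain why descent does not drift toward very large gains, or toward the boundary of stability, along directions that the output barely detects.

For the filter in look-ahead form, convergence to the Kalman gain was studied by Talebi, Taghvaei and Mesbahi \cite{talebi2022,talebi2023}, through coercivity of the loss and gradient dominance on its level sets. Their coercivity argument \cite[Appendix B]{talebi2022} starts from the Popov--Belevitch--Hautus test, which shows that the closed-loop pair is observable for each fixed gain. Simpson and Diehl \cite{simpson} showed uniqueness of the stationary point for systems in innovation form. Belabbas and Olshevsky \cite{BO} treated the standard predictor--corrector form. They factored the gradient as an observability Gramian times a cross-covariance, and proved geometric convergence when $(A,CA)$ is observable. They also pointed out the main difficulty: closed-loop observability can degenerate as the gain grows. Their proof overcomes this by passing to the look-ahead form, rescaling a divergent sequence of gains, and running an induction on orders of vanishing. LaSalle's principle and a second-order analysis at the Kalman gain then complete the argument.

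Several of our tools come from the literature on LQR. Comparing two gains through a single Lyapunov equation goes back at least to Hewer \cite{hewer}. Completing the square in that comparison to get gradient dominance is the method of Fazel et al.\ \cite{fazel}, which underlies \cite{talebi2022,talebi2023} as well, and the passage from gradient dominance to a geometric rate is due to Polyak \cite{polyak}. In the setting of \cite{fazel}, the relevant Gramian is bounded below by a positive definite initial covariance. No such bound is available here, and positivity of the Gramian at each gain is no substitute: Liu \cite{liu} gives continuous-time LQR problems in which the Gramian stays positive definite while the gradient flow reaches the stability boundary in finite time.

In this paper we bound the Gramian from below directly in terms of the loss. The point is that, in the norm defined by the Gramian, the open-loop matrix $A$ can expand vectors by at most the square root of the normalized loss. We have not found this inequality in earlier work; the nearest in spirit is a bound on finite impulse response controllers by powers of their cost \cite[Lemma C.2]{fujinami}. Together with the classical comparison of two gains, it proves the whole theorem of \cite{BO}, with explicit constants. The proof needs no limiting directions, eigenvector analysis, Hessians or invariance principle. It does not use Riccati theory either, since the existence of the Kalman gain and the orthogonality principle are obtained along the way.

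\section{Problem Statement}\label{sec:setting}

The setting is that of \cite{BO}. A state $x_t\in\R^n$ and a measurement $y_t\in\R^p$ evolve as
\[
x_{t+1}=Ax_t+w_t,\qquad y_{t+1}=Cx_{t+1}+v_{t+1}.
\]
The noises are zero-mean i.i.d.\ sequences, independent of each other and of the initial condition, with covariances $Q_w\succ0$ and $R_v\succ0$. A gain $L\in\R^{n\times p}$ defines the filter
\[
\delta_{t+1}=y_{t+1}-CA\hat x_t,\qquad \hat x_{t+1}=A\hat x_t+L\delta_{t+1},
\]
with innovation $\delta_t$ and estimation error $e_t:=x_t-\hat x_t$. We write
\[
H:=CA,\qquad F(L):=A-LH,\qquad \cS:=\{L\mid\rho(F(L))<1\},
\]
where $\rho$ is the spectral radius. For $L$ in the open set $\cS$, the steady-state covariances are
\[
P(L):=\lim_{t\to\infty}\E[e_te_t^\T],\qquad
\Sigma_\delta(L):=\lim_{t\to\infty}\E[\delta_t\delta_t^\T],\qquad
K(L):=\lim_{t\to\infty}\E[e_t\delta_t^\T].
\]
The Kalman gain $\LKF$ is the minimizer over $\cS$ of the mean square error $\Tr P(L)$. The innovations loss, denoted $J_{\rm innov}$ in \cite{BO}, is
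\[
J(L):=\Tr\Sigma_\delta(L).
\]
We want to show that the gradient flow of $J$ converges to $\LKF$ from every stabilizing gain, and to bound its rate.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. Gradients are taken in the Frobenius inner product. The noise enters our bounds through the constants
\[
q:=\lambda_{\min}(Q_w),\qquad r:=\lambda_{\min}(R_v),\qquad
\mu:=\left(\frac1q+\frac{\|C\|^2}{r}\right)^{-1}.
\]

\section{The Gradient of the Innovations Loss}\label{sec:gradient}

The observability Gramian of the pair $(F(L),H)$ is
\begin{equation}\label{eq:W}
W_o(L):=\sum_{k=0}^\infty\bigl(HF(L)^k\bigr)^\T HF(L)^k .
\end{equation}
The following factorization is Theorem 3.1 of \cite{BO}.

\begin{theorem}\label{thm:gradient}
For $L\in\cS$, we have $\nabla J(L)=-2W_o(L)K(L)$.
\end{theorem}

We obtain it from an exact formula for the change in the loss, which we will use again in the next section.

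\subsection{Proof of Theorem \ref{thm:gradient}}

We first record some standard formulas, dropping the argument $L$ when it is clear. The definitions give
\begin{equation}\label{eq:error}
\delta_{t+1}=He_t+Cw_t+v_{t+1},\qquad
e_{t+1}=Ae_t+w_t-L\delta_{t+1}=F(L)e_t+\eta_t(L),
\end{equation}
where $\eta_t(L):=(I-LC)w_t-Lv_{t+1}$ is independent of $e_t$ and has covariance
\[
Q_\eta(L)=(I-LC)Q_w(I-LC)^\T+LR_vL^\T .
\]
For every $L$,
\begin{equation}\label{eq:Qeta}
Q_\eta(L)\succeq rLL^\T\qquad\text{and}\qquad Q_\eta(L)\succeq\mu I .
\end{equation}
The first bound is clear. For the second, apply Cauchy--Schwarz to $z=(I-LC)^\T z+C^\T L^\T z$ to get
$\mu\|z\|^2\le q\|(I-LC)^\T z\|^2+r\|L^\T z\|^2\le z^\T Q_\eta z$.

Put $\Sigma_0:=CQ_wC^\T+R_v\succeq rI$. For $L\in\cS$, it follows from \eqref{eq:error} that the three limits of Section \ref{sec:setting} exist and satisfy
\begin{equation}\label{eq:cov}
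P=FPF^\T+Q_\eta,\qquad \Sigma_\delta=HPH^\T+\Sigma_0\succeq rI,\qquad K=(APA^\T+Q_w)C^\T-L\Sigma_\delta .
\end{equation}
Thus $P=\sum_{k\ge0}F^kQ_\eta(F^k)^\T$, and
\begin{equation}\label{eq:J}
J(L)=\Tr\Sigma_0+\sum_{k=0}^\infty\Tr\bigl(HF^kQ_\eta(HF^k)^\T\bigr)=\Tr\Sigma_0+\Tr(W_oQ_\eta).
\end{equation}
Both $P$ and $W_o=F^\T W_oF+H^\T H$ solve nonsingular linear systems with coefficients polynomial in $L$. Hence all these quantities are smooth on $\cS$.

\begin{lemma}[Comparison of two gains]\label{lem:compare}
Let $L,L'\in\cS$, and set
\[
D:=L'-L,\qquad M:=D\,\Sigma_\delta(L)D^\T-K(L)D^\T-DK(L)^\T .
\]
Then
\[
P(L')-P(L)=\sum_{k=0}^\infty F(L')^kM\bigl(F(L')^k\bigr)^\T,\qquad
J(L')-J(L)=\Tr\bigl(W_o(L')M\bigr).
\]
\end{lemma}

\begin{proof}
Run the filter with gain $L$. By \eqref{eq:error},
\[
e_{t+1}-D\delta_{t+1}=Ae_t+w_t-L'\delta_{t+1}=F(L')e_t+\eta_t(L').
\]
Taking second moments and letting $t\to\infty$ gives $P(L)+M=F(L')P(L)F(L')^\T+Q_\eta(L')$. Subtract this from the Lyapunov equation for $P(L')$. The difference $X=P(L')-P(L)$ satisfies $X=F(L')XF(L')^\T+M$, which is the first formula because $F(L')$ is stable. The second follows from $J(L')-J(L)=\Tr(HXH^\T)$.
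\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gradient}]
Since $W_o$ is continuous, Lemma \ref{lem:compare} gives
$J(L+D)-J(L)=-2\Tr\bigl(D^\T W_o(L)K(L)\bigr)+o(\|D\|_F)$ as $D\to0$.
\end{proof}

\section{Convergence of Gradient Descent}\label{sec:convergence}

We now study the flow
\begin{equation}\label{eq:flow}
\frac{d}{dt}L(t)=-\nabla J(L(t))=2W_o(L(t))K(L(t)),\qquad L(0)\in\cS,
\end{equation}
under the hypothesis identified in \cite{BO}.

\begin{assumption}\label{as:obs}
The pair $(A,H)=(A,CA)$ is observable. Equivalently, for some $m\le n$,
\[
\sigma:=\lambda_{\min}\left(\sum_{k=0}^{m-1}(HA^k)^\T HA^k\right)>0 .
\]
\end{assumption}

We fix such an $m$. The other hypothesis in \cite{BO}, that $(A,Q_w^{1/2})$ is stabilizable, is automatic because $Q_w\succ0$. As there, let $\cL_0:=\{L\in\cS\mid J(L)\le J(L(0))\}$ and
\[
\kappa:=\inf_{L\in\cL_0}\lambda_{\min}(W_o(L)),\qquad
c:=\sup_{L\in\cL_0\setminus\{\LKF\}}\frac{J(L)-J(\LKF)}{\|K(L)\|_F^2}.
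\]
We leave aside the trivial case $L(0)=\LKF$, in which the flow is constant and the supremum is over the empty set.

\begin{theorem}[Convergence of Gradient Descent]\label{thm:main}
Under Assumption \ref{as:obs}, the Kalman gain exists and is unique, the solution of \eqref{eq:flow} is defined for all $t\ge0$, and $L(t)\to\LKF$. Moreover:
\begin{enumerate}
\item $\kappa>0$ and $c<\infty$.
\item For all $t\ge0$,
\[
J(L(t))-J(\LKF)\le e^{-4(\kappa^2/c)t}\bigl(J(L(0))-J(\LKF)\bigr).
\]
\item With $\gamma_0:=J(L(0))/r$,
\[
\kappa\ge\frac{\sigma}{m\gamma_0^{m-1}},\qquad c\le\frac{\gamma_0}{\mu},
\qquad\text{and hence}\qquad
\frac{4\kappa^2}{c}\ge\frac{4\mu\sigma^2}{m^2\gamma_0^{2m-1}} .
\]
\end{enumerate}
\end{theorem}

The convergence and items 1 and 2 make up the main theorem of \cite{BO}. Item 3 answers the question in the conclusion of that paper, which asks for a rate that does not require optimizing over a level set. Besides $A$, $C$ and $L(0)$, our rate involves the noise covariances. This cannot be avoided, since scaling both covariances by a constant scales the speed of the flow by the same constant.

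The proof rests on the following quantitative form of the coercivity lemma of \cite{BO}. We prove it in Section \ref{sec:coercivity}, using only \eqref{eq:W}, \eqref{eq:Qeta} and \eqref{eq:J}.

\begin{lemma}[The Coercivity Lemma]\label{lem:coercive}
Suppose Assumption \ref{as:obs} holds, and let $\gamma\ge1$. Then the set $\cS_\gamma:=\{L\in\cS\mid J(L)\le\gamma r\}$ is compact, and
\[
W_o(L)\succeq\frac{\sigma}{m\gamma^{m-1}}\,I\qquad\text{for all }L\in\cS_\gamma .
\]
\end{lemma}

The next example, which is not needed for the proof, shows that the lower bound has to depend on the loss. Observability of the closed loop at each gain does not give a uniform bound on $\cS$.

\begin{example}[The Gramian can degenerate as fast as the lemma allows]
Take $Q_w=I_3$, $R_v=I_2$ and
\[
A=\begin{pmatrix}0&1&0\\0&0&1\\1&0&0\end{pmatrix},\qquad
C=\begin{pmatrix}0&0&1\\1&0&0\end{pmatrix},\qquad
L_s=\begin{pmatrix}0&1\\-s&0\\1&0\end{pmatrix},\quad s\in\R .
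\]
Then $H=(I_2\ \ 0)$, and Assumption \ref{as:obs} holds with $m=2$ and $\sigma=1$. The only nonzero row of $F(L_s)$ is the second, which equals $u^\T=(s,0,1)$. Hence $F(L_s)^2=0$ and $L_s\in\cS$. We find $W_o(L_s)=H^\T H+uu^\T$, and \eqref{eq:J} gives $J(L_s)=3s^2+7$. Lemma \ref{lem:coercive} and the test vector $(1,0,-s)^\T$ give, respectively, the two bounds
\[
\frac1{6s^2+14}\le\lambda_{\min}(W_o(L_s))\le\frac1{s^2+1}.
\]
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:coercive} with $\gamma=\gamma_0$, the set $\cL_0$ is compact and $\kappa\ge\sigma/(m\gamma_0^{m-1})>0$. Since $J$ does not increase along \eqref{eq:flow}, the solution stays in $\cL_0$ and exists for all $t\ge0$.

\smallskip
\emph{The minimizer of $J$ is the Kalman gain.}
Let $L_*$ minimize $J$ on $\cL_0$, and hence on the open set $\cS$. Then $W_o(L_*)K(L_*)=0$ by Theorem \ref{thm:gradient}, so $K(L_*)=0$. Apply Lemma \ref{lem:compare} from $L_*$ to an arbitrary $L\in\cS$, with $D=L-L_*$. Here $M=D\Sigma_\delta(L_*)D^\T\succeq rDD^\T$, so the first formula gives $P(L)-P(L_*)\succeq rDD^\T$. Thus $L_*$ is the unique minimizer of $\Tr P$, that is, $L_*=\LKF$. The second formula gives
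\begin{equation}\label{eq:growth}
J(L)-J(\LKF)\ge r\kappa\,\|L-\LKF\|_F^2\qquad\text{for }L\in\cL_0 .
\end{equation}

\emph{The constant $c$ is finite.}
Apply Lemma \ref{lem:compare} in the other direction, from $L$ to $\LKF$, with $D=\LKF-L$ and $K=K(L)$. Since $\Sigma_\delta(L)\succeq rI$,
\[
M\succeq r(D-K/r)(D-K/r)^\T-KK^\T/r\succeq-KK^\T/r .
\]
Also, $\mu\Tr W_o(\LKF)\le J(\LKF)\le\gamma_0r$ by \eqref{eq:Qeta} and \eqref{eq:J}. Therefore
\[
J(L)-J(\LKF)=-\Tr\bigl(W_o(\LKF)M\bigr)\le\frac{\|W_o(\LKF)\|}{r}\,\|K(L)\|_F^2\le\frac{\gamma_0}{\mu}\,\|K(L)\|_F^2 .
\]
Together with \eqref{eq:growth}, this shows that $K$ does not vanish on $\cL_0\setminus\{\LKF\}$ and that $0<c\le\gamma_0/\mu$. Items 1 and 3 are proved.

\smallskip
\emph{The rate.}
Along the flow,
\[
\frac{d}{dt}J(L(t))=-4\|W_oK\|_F^2\le-4\kappa^2\|K\|_F^2\le-\frac{4\kappa^2}{c}\bigl(J(L(t))-J(\LKF)\bigr).
\]
Integrating gives item 2, and then \eqref{eq:growth} gives $L(t)\to\LKF$.
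\end{proof}

\section{The Coercivity Lemma}\label{sec:coercivity}

A bound on the loss does not visibly control $\|L\|$, but it does control the size of $L$ in the seminorm defined by $W_o(L)$. In the same seminorm, $F(L)$ and $H$ are contractions. So we measure $A=F(L)+LH$ in this seminorm. The result is the following inequality, which needs neither observability nor stability.

\begin{lemma}\label{lem:key}
Let $L$ be any gain for which the series \eqref{eq:W} converges, and write $W=W_o(L)$. If $\gamma\ge1+\Tr(L^\T WL)$, then
\[
A^\T WA\preceq\gamma W .
\]
\end{lemma}

\begin{proof}
Let $|x|_W:=\|W^{1/2}x\|$. Then $|x|_W^2=|Fx|_W^2+\|Hx\|^2$ by \eqref{eq:W}, and $\|W^{1/2}L\|^2\le\gamma-1$ by hypothesis. The triangle inequality and Cauchy--Schwarz give
\[
|Ax|_W^2\le\bigl(|Fx|_W+\sqrt{\gamma-1}\,\|Hx\|\bigr)^2\le\gamma\bigl(|Fx|_W^2+\|Hx\|^2\bigr)=\gamma|x|_W^2 .\qedhere
\]
\end{proof}

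\begin{proof}[Proof of Lemma \ref{lem:coercive}]
The terms of the series in \eqref{eq:J} are nonnegative polynomials in $L$, defined on all of $\R^{n\times p}$. Hence
\[
Z:=\Bigl\{L\in\R^{n\times p}\Bigm|\Tr\Sigma_0+\sum_{k=0}^{N}\Tr\bigl(HF^kQ_\eta(HF^k)^\T\bigr)\le\gamma r\ \text{ for all }N\Bigr\}
\]
is closed, and $\cS_\gamma=Z\cap\cS$.

Fix $L\in Z$. Since $Q_\eta\succ0$, the series \eqref{eq:W} converges; call its sum $W$. Since $\Tr\Sigma_0\ge r$ and $Q_\eta\succeq rLL^\T$, we have $1+\Tr(L^\T WL)\le\gamma$. Using $H^\T H\preceq W$ and iterating Lemma \ref{lem:key}, we get
\[
\|HA^kx\|^2\le|A^kx|_W^2\le\gamma^k|x|_W^2 .
\]
Summing over $0\le k<m$ yields $\sigma\|x\|^2\le m\gamma^{m-1}|x|_W^2$, which is the claimed bound on $W$.

This bound has two consequences. First, $|F^kx|_W^2=\sum_{j\ge k}\|HF^jx\|^2$ is the tail of a convergent series, so $F^kx\to0$ for every $x$, and $L\in\cS$. Thus $\cS_\gamma=Z$ is closed. Second, $\lambda_{\min}(W)\|L\|_F^2\le\Tr(L^\T WL)\le\gamma$, so $\|L\|_F^2\le m\gamma^m/\sigma$. Thus $\cS_\gamma$ is bounded, and therefore compact.
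\end{proof}

The sequential form of coercivity stated in \cite{BO} follows at once. If $\|L_j\|_F\to\infty$ or $\rho(F(L_j))\to1$ along a sequence in $\cS$, then the sequence eventually leaves each compact set $\cS_\gamma$, so $J(L_j)\to\infty$. The proof above also applies unchanged with $H=C$, $\Sigma_0=R_v$ and $Q_\eta=Q_w+LR_vL^\T$. This gives coercivity for the look-ahead filter of \cite{talebi2022,talebi2023} when $(A,C)$ is observable.

\section{Conclusion}

The convergence theorem of \cite{BO} follows from two elementary facts. The classical comparison of two gains gives the gradient, identifies the minimizer of the loss as the Kalman gain, and bounds $c$. The inequality $A^\T W_oA\preceq\gamma W_o$ transfers observability from the open loop to the closed loop at a price set by the loss, which bounds $\kappa$ and makes the level sets compact. Both facts are quantitative, so the rate is explicit.

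The explicit rate decays like $\gamma_0^{-(2m-1)}$ as the initial loss grows. It is computed from the worst gain in the level set, which the trajectory need not visit, and we do not know the best exponent for the flow itself.

\end{document}
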